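\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Law}{\mathcal{L}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Collapse to noise in the regularized Schr\"odinger-F\"ollmer sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compactly supported target is often mixed with a Gaussian of small weight $\varepsilon$ before its Schr\"odinger-F\"ollmer diffusion is discretized. In continuous time this spoils a fraction $\varepsilon$ of the samples. We show that after Euler-Maruyama discretization the Gaussian component can take over the whole output, even when $\varepsilon$ is exponentially small. For centered product targets in dimension $d$, the transition occurs at $d^{1/k}$ uniform steps, where $k$ is the order of the first non-Gaussian moment. We identify the critical limit and the sharp threshold for $\varepsilon$, and prove that on general grids the number of steps needed is of exact order $\log d$. With the dimension and the number $n\ge3$ of steps fixed, the regularization moves the output by $\varepsilon^{\theta_n+o(1)}$ in total variation, where $\theta_n$ is explicit and decreases to $6/\pi^2$.
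\end{abstract}

\section{Introduction}

The subject of this paper is the time discretization of the stochastic differential equation
\begin{equation}\label{SDE}
dX_t=b_\varepsilon(t,X_t)\,dt+dB_t,\quad 0\le t<1,\quad X_0=0,\qquad
b_\varepsilon=\nabla\log\big((1-\varepsilon)h+\varepsilon\big).
\end{equation}
In \eqref{SDE}, $B$ is a standard Brownian motion in $\R^d$, the parameter $\varepsilon$ lies in $[0,1)$, and
\begin{equation}\label{h}
h(t,x)=(1-t)^{-d/2}\int_{\R^d}\exp\Big(\frac{|y|^2}{2}-\frac{|x-y|^2}{2(1-t)}\Big)\mu(dy)
\end{equation}
for a compactly supported probability measure $\mu$. Any other time horizon reduces to $1$ by Brownian scaling. We write $\gamma_d$ for the standard Gaussian measure on $\R^d$.

The solution of \eqref{SDE} is the \emph{Schr\"odinger-F\"ollmer diffusion} with terminal law $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\gamma_d$. Among processes from the origin with this terminal law, it has the least entropy relative to the Wiener measure; see F\"ollmer \cite{Fo} and Dai Pra \cite{DP}. Huang et al.~\cite{Hu} turned its Euler-Maruyama approximation into a sampler, and added the Gaussian component to keep the drift regular when the density of $\mu$ has zeros. Denote the output after $n$ steps by $Y_n^\varepsilon$, its law by $\Law(Y_n^\varepsilon)$, and the total variation distance by $\delta$.

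Endo and Nakano \cite[Theorem 2.5]{EN} prove, under a weighted Lipschitz condition on $d\mu/d\gamma_d$, that
\begin{equation}\label{iterated}
\lim_{\varepsilon\to0}\lim_{n\to\infty}\delta(\Law(Y_n^\varepsilon),\mu)=0 .
\end{equation}
Kaneko and Nakano \cite{KN} bound this distance by $\frac12(\mathcal E_\varepsilon/n)^{1/2}+\varepsilon$, where $\mathcal E_\varepsilon$ is the Fisher information of $\mu_\varepsilon$ relative to $\gamma_d$, and they choose $\varepsilon$ to be a negative power of $n$. Wang and Zhang \cite{WZ} obtain the order $d\,n^{-1}\log n$ for smooth density ratios that are bounded below, and suggest the same mixture to secure the lower bound. In these works the regularization is accounted for in continuous time, where it replaces a fraction $\varepsilon$ of the samples by Gaussian noise.

We ask what the regularization does to the discrete sampler: \emph{what fraction of its samples is noise?} The order of the limits in \eqref{iterated} hides this question, and for product targets the quantitative bounds above are informative only when $n\gg d$. We shall see that the fraction can tend to one, also in situations where the scheme with $\varepsilon=0$ gets every fixed set of coordinates right. Theorem \ref{thm:1} proves such a collapse for all centered targets in a ball. Theorem \ref{thm:2}, the principal result, determines the limiting fraction for centered product targets. Theorem \ref{thm:3} shows that the cost is not linear in $\varepsilon$ even in fixed dimension.

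The closest earlier work that we know is that of Aranguri et al.~\cite{Ar}, who study the probability flow ODE for two Gaussian modes with opposite means. There a coarse uniform grid sends all samples to the \emph{heavier} mode, about $\sqrt d$ uniform steps are needed to recover the weights, and a time change reduces this to a number independent of $d$. In our problem the \emph{lighter} component wins, the critical exponent depends on the target, and no time change gives a number of steps independent of $d$.

\section{Main results}

Take a grid $0=t_0<\dots<t_n=1$ with steps $\Delta_i=t_{i+1}-t_i$. It is called uniform if $t_i=i/n$. With independent standard normal vectors $Z_i$, the sampler is
\begin{equation}\label{EM}
Y^\varepsilon_{i+1}=Y^\varepsilon_i+\Delta_i\,b_\varepsilon(t_i,Y^\varepsilon_i)+\sqrt{\Delta_i}\,Z_{i+1},\qquad Y_0^\varepsilon=0 .
\end{equation}
Put $b=b_0$, $\sigma(z)=1/(1+e^{-z})$ and $\ell=\log\frac{1-\varepsilon}{\varepsilon}$. Differentiation of \eqref{h} gives
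\begin{equation}\label{drift}
b_\varepsilon=\sigma(\ell+\log h)\,b,\qquad b(t,x)=\frac{\bar y(t,x)-x}{1-t},
\end{equation}
where $\bar y(t,x)$ is the mean of the probability measure obtained by normalizing the integrand in \eqref{h}. In particular, $\bar y$ is bounded.

Let $x_t$ be the coordinate process on $C([0,1],\R^d)$, with filtration $\F_t$. Let $W$ be the Wiener measure and $P$ the law of a Brownian bridge from $0$ to a point drawn from $\mu$. We use the following classical facts for $t<1$ (see \cite{Fo,DP}). The density of $P$ with respect to $W$ on $\F_t$ is $h(t,x_t)$, and $\bar y(t,x_t)=\E_P[x_1|\F_t]$. The solution of \eqref{SDE} has law $P_\varepsilon=(1-\varepsilon)P+\varepsilon W$. Finally, $\nabla h(t,x_t)$ is a $W$-martingale, so $b_\varepsilon(t,x_t)$ is a $P_\varepsilon$-martingale.

We also need an elementary comparison. Let $Q,Q'$ be the laws of the first $m$ steps of two chains of the form \eqref{EM} with drifts $\beta,\beta'$, and let $r_i$ be the ratio of their transition densities from $t_i$ to $t_{i+1}$. Since $\delta(Q,Q')=\E_{Q'}(1-\prod_{i<m}r_i)_+$ and the transitions are Gaussian,
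\begin{equation}\label{compare}
\begin{gathered}
\delta(Q,Q')\le\E_{Q'}\Big[1\wedge\sum_{i<m}(1-r_i)_+\Big],\\
\E_{Q'}[(1-r_i)_+|\F_{t_i}]\le\sqrt{\Delta_i}\,|\beta-\beta'|(t_i,x_{t_i}).
\end{gathered}
\end{equation}

We begin with a non-asymptotic statement under the following condition.
\begin{enumerate}
\item[(A1)] The measure $\mu$ has mean zero and is supported in $\{|y|\le r\sqrt d\}$ for some $r\in(0,1)$.
\end{enumerate}

\begin{thm}\label{thm:1}
Assume $(A1)$ and let the grid be uniform. For all $n\ge1$ and $\varepsilon\in(0,1)$,
\[
\delta(\Law(Y_n^\varepsilon),\gamma_d)\le\frac{3\sqrt{nd}}{\varepsilon}\exp\Big(-\frac{(1-r^2)^2\,d}{64\,n^2}\Big).
\]
\end{thm}

\begin{rem}
Every centered law on $[-1/2,1/2]^d$ satisfies (A1) with $r=1/2$. If $\varepsilon$ is a fixed negative power of $n$ or $d$ and $n=o(\sqrt{d/\log d})$, then the output is asymptotically indistinguishable from $\gamma_d$, whichever such target was supplied. In contrast, \eqref{drift} shows that $Y_n^0$ is always a point of the cube plus $Z_n/\sqrt n$.
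\end{rem}

\begin{proof}[Proof of Theorem $\ref{thm:1}$]
Put $\eta=(1-r^2)/n$ and $A=\{n|x_{t_1}|^2>d(1-\eta/2)\}$. The lower tail bound for the $\chi^2$ distribution gives $W(A^c)\le e^{-d\eta^2/16}$. Under $P$ we have $x_t=tx_1+\sqrt{t(1-t)}Z$, with $Z$ standard normal and independent of $x_1$. Given $x_1$, the variable $\sqrt n|x_{t_1}|$ is therefore a $1$-Lipschitz function of $Z$ with mean at most $\sqrt{d(1-\eta)}$. As $\sqrt{1-\eta/2}-\sqrt{1-\eta}\ge\eta/4$, Gaussian concentration yields $P(A)\le e^{-d\eta^2/32}$. Also, by Jensen's inequality,
\[
\E_P|b(t,x_t)|^2\le\frac{\E_P|x_1-x_t|^2}{(1-t)^2}\le d+\frac{d\,t}{1-t}=\frac d{1-t}.
\]
Apply \eqref{compare} with $\beta=b_\varepsilon$ and $\beta'=0$. Since $\mu$ is centered, $b_\varepsilon(0,0)=0$. Using $|b_\varepsilon|\le h|b|/\varepsilon$ and $A\in\F_{t_1}$, we get
\begin{align*}
\delta(\Law(Y_n^\varepsilon),\gamma_d)
&\le W(A^c)+\frac1{\varepsilon\sqrt n}\sum_{i=1}^{n-1}\E_P\big[1_A|b(t_i,x_{t_i})|\big]\\
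&\le W(A^c)+\frac{\sqrt{d\,P(A)}}{\varepsilon}\sum_{i=1}^{n-1}\frac1{\sqrt{n-i}} .
\end{align*}
The last sum is at most $2\sqrt n$, and the assertion follows.
\end{proof}

To locate the transition exactly, we pass to product targets.
\begin{enumerate}
\item[(A2)] We have $\mu=\nu^{\otimes d}$, where $\nu$ is a fixed law on $\R$ with mean zero whose density is bounded, compactly supported and almost everywhere continuous.
\end{enumerate}
Let $k\ge2$ be the least order at which the moments of $\nu$ and $\gamma_1$ differ. Set
\[
g=\int y^k\,(\nu-\gamma_1)(dy),\qquad a=\frac{g^2}{k!},\qquad\lambda_d=\frac{a\,d}{n^k}.
\]
We let $d\to\infty$ and allow the grid and $\varepsilon$ to depend on $d$. We say that the sampler has \emph{noise weight} $w$ if the empirical distribution of the $d$ coordinates of $Y_n^\varepsilon$ converges in law to the random measure that equals $\gamma_1$ with probability $w$ and $\nu$ with probability $1-w$. By exchangeability, the law of any $m$ fixed coordinates then converges weakly to $w\gamma_m+(1-w)\nu^{\otimes m}$. An exact sample from $\mu_\varepsilon$, with $\varepsilon$ fixed, has noise weight $\varepsilon$.

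For $\lambda>0$ and independent $N(0,1)$ variables $\xi_i$, define a real Markov chain by $\Lambda_0=\ell$ and
\begin{equation}\label{chain}
\Lambda_{i+1}=\Lambda_i+\lambda ki^{k-1}\sigma(\Lambda_i)-\frac{s_i}2+\sqrt{s_i}\,\xi_{i+1},\qquad s_i=\lambda\big((i+1)^k-i^k\big).
\end{equation}
Let $w_k(\lambda,\varepsilon)=\Pb(\Lambda_i\to-\infty)$, put $w_k(0,\varepsilon)=\varepsilon$, and define
\[
\chi_k=\max_{m\ge1}\Big\{\frac{m^k}2-k\sum_{i=0}^{m-1}i^{k-1}\Big\}.
\]
Thus $\chi_2=1/2$, $\chi_3=1$ and $\chi_4=9/2$.

\begin{thm}\label{thm:2}
Assume $(A2)$, and let $d\to\infty$ along grids with $\max_i\Delta_i\to0$. For $\varepsilon=0$ the noise weight is always $0$. For $\varepsilon\in(0,1)$ the following hold.
\begin{enumerate}
\item[\rm(a)] If the grids are uniform, $\lambda_d\to\lambda\in[0,\infty)$ and $\varepsilon$ is fixed, then the noise weight is $w_k(\lambda,\varepsilon)$. For each $\lambda>0$, as $\varepsilon\to0$,
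\begin{equation}\label{amplify}
\frac{w_k(\lambda,\varepsilon)}{\varepsilon}\ge\exp\Big\{\Big(\frac k2+o(1)\Big)\lambda^{1/k}\Big(2\log\frac1\varepsilon\Big)^{1-1/k}\Big\}.
\end{equation}
\item[\rm(b)] If the grids are uniform, $\lambda_d\to\infty$ and $\ell/\lambda_d\to\chi\in[0,\infty]$, then the noise weight is $1$ when $\chi<\chi_k$ and $0$ when $\chi>\chi_k$.
\item[\rm(c)] There are grids with $n=O(\log d)$ on which the noise weight is $\varepsilon$ for every fixed $\varepsilon$. On any grids with $n=o(\log d)$ it is $1$ for every fixed $\varepsilon$.
\end{enumerate}
\end{thm}

\begin{rem}
By (a) and (b), uniform grids reproduce every fixed weight $\varepsilon$ if and only if $n/d^{1/k}\to\infty$. When $n\ll d^{1/k}$, the output switches from noise to the target at
\[
\varepsilon=\exp\big(-(\chi_k+o(1))\,a\,d/n^k\big).
\]
For the uniform law on $[-1,1]^d$ we have $k=2$ and $a=2/9$. For the uniform law on $[-\sqrt3,\sqrt3]^d$ we have $k=4$ and $a=3/50$. So matching the variance of the reference Gaussian to that of the target postpones the collapse but does not remove it. Products of the triangular density $(1-|y|)_+$ satisfy both (A2) and the hypotheses of \cite[Theorem 2.5]{EN}. We do not treat the borderline $\chi=\chi_k$ or targets with nonzero mean. The positive statements concern weak convergence of marginals, a weaker criterion than the total variation distance used in \cite{EN,KN,WZ}.
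\end{rem}

\begin{rem}
The mechanism is the following. With $\tau(t)=adt^k$, the log-odds of target against noise lose about $(\tau(t_{i+1})-\tau(t_i))/2$ during a step. The frozen drift gives back at most about $\tau'(t_i)\Delta_i$, and nothing on the first step. Once the log-odds are very negative, the factor $\sigma$ in \eqref{drift} switches the drift off for good. The scale $d^{-1/k}$ on which $\tau$ is of order one is a speciation time in the sense of Biroli et al.~\cite{Bi}, and the role of the first unmatched moment under Gaussian smoothing is known from Chen and Niles-Weed \cite{CN}. We claim no novelty for this scale in continuous time. Step (viii) below borrows the entropy estimate from the proof of \cite[Theorem 1.1]{KN}.
\end{rem}

\begin{proof}[Proof of Theorem $\ref{thm:2}$]
Let $h_1$ be the function \eqref{h} for $\nu$, and put $u=\log h_1$ and $v=\partial_xu$. Then $\log h(t,x)=\sum_ju(t,x^j)$ and $b^j(t,x)=v(t,x^j)$. By a \emph{damping} we mean a sequence $q_i\in[0,1]$ in which $q_i$ is a function of $Y_{t_0},\dots,Y_{t_i}$. It determines a process $Y$ with $Y_0=0$ through
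\[
dY_t=q_i\,b(t_i,Y_{t_i})\,dt+dB_t,\qquad t_i<t\le t_{i+1}.
\]
We regard
\[
U_i=\log h(t_i,Y_{t_i}),\quad L_i=\ell+U_i,\quad p_i=\sigma(L_i),\quad S_i=\Delta_i|b(t_i,Y_{t_i})|^2
\]
as functions of the path, and note that $S_0=0$. Let $Q$ be the law of $Y$ for $q_i=p_i$. By \eqref{drift}, it interpolates \eqref{EM}. For $\kappa\in\{0,1\}$ let $Q^\kappa$, with expectation $\E^\kappa$, be the law for $q_i\equiv\kappa$. Thus $Q^0=W$, and $Q^1$ corresponds to $\varepsilon=0$. Under both, the coordinates are independent and identically distributed. Put
\[
A^\kappa(I,I')=\sum_{I\le i<I'}(p_i-\kappa)^2S_i .
\]
Fix $t^*\in(1/2,1)$, to be chosen in Step (iv), and let $J$ be the last index with $t_J\le t^*$. Positive constants $c,C$ depend only on $\nu$ and $t^*$, and $d$ is taken large whenever necessary.

\medskip
Step (i). We expand the drift at the origin. The function $h_1$ is smooth on $\{t<1\}$, solves $\partial_th_1+\frac12\partial_x^2h_1=0$, and satisfies
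\[
h_1(0,x)=\int e^{xy-x^2/2}\nu(dy)=\sum_{j\ge0}\frac{x^j}{j!}\int\mathrm{He}_j\,d\nu=1+\frac g{k!}x^k+O(|x|^{k+1}),
\]
where $\mathrm{He}_j$ are the monic Hermite polynomials. Put $\Pi(t,x)=g\,t^{k/2}\mathrm{He}_k(x/\sqrt t)/k!$ and $\rho=\sqrt t+|x|$. The equation converts time derivatives into space derivatives, so Taylor's formula gives $h_1=1+\Pi+O(\rho^{k+1})$ and $\partial_xh_1=\partial_x\Pi+O(\rho^k)$ as $\rho\to0$. Since $\nu$ has compact support, \eqref{h} and \eqref{drift} show that on $[0,t^*]\times\R$
\begin{equation}\label{growth}
|u|\le C(1+x^2),\qquad|v|+|\partial_tv|\le C(1+|x|),\qquad|\partial_xv|\le C.
\end{equation}
As $k\ge2$, it follows that on all of $[0,t^*]\times\R$
\begin{equation}\label{taylor}
|u|\le C\rho^k,\qquad|v|\le C\rho^{k-1},\qquad|v-\partial_x\Pi|\le C\rho^k .
\end{equation}

For any damping and $t\le t^*$, Gronwall's inequality gives
\begin{equation}\label{gronwall}
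|Y^j_t-B^j_t|\le Ct\big(1+\sup_{s\le t}|B^j_s|\big).
\end{equation}
Hence the variables $Y_t^j/\sqrt t$ have uniformly sub-Gaussian tails. The processes $M^j_t=\partial_x\Pi(t,B_t^j)$ are independent martingales, and \eqref{taylor} and \eqref{gronwall} yield
\begin{equation}\label{M}
\E(M^j_t)^2=akt^{k-1},\quad\|M_t^j\|_{L^4}\le Ct^{(k-1)/2},\quad\|v(t,Y_t^j)-M_t^j\|_{L^2}\le Ct^{k/2}.
\end{equation}
Finally, \eqref{growth} and the standard convergence theorem for the Euler-Maruyama scheme show that, for $q_i\equiv1$, the coordinate $Y^1_t$ converges in $L^2$, uniformly on $[0,t^*]$, to the one-dimensional diffusion with drift $v$. We denote the law of that diffusion at time $t$ by $\nu_t$.

\medskip
Step (ii). Put $\tau(t)=adt^k$, $\tau_i=\tau(t_i)$ and $\alpha_i=\tau'(t_i)\Delta_i$. For $s\le t\le t^*$, the sum $\sum_jM_s^jM_t^j$ has mean $\tau'(s)$ and standard deviation at most $C\sqrt d\,t^{k-1}$. By \eqref{M}, for any damping,
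\[
\E\big|b(s,Y_s)\cdot b(t,Y_t)-\tau'(s)\big|\le Cd\,t^{k-1}\big(\sqrt t+d^{-1/2}\big).
\]
Let $N_t=\int_0^tb(s,Y_s)\cdot dB_s$. Since $\partial_tu+\frac12\partial_x^2u=-\frac12v^2$, It\^o's formula gives
\[
U_m=N_{t_m}+\sum_{i<m}\int_{t_i}^{t_{i+1}}\Big(q_i\,b(t_i,Y_{t_i})\cdot b(t,Y_t)-\tfrac12|b(t,Y_t)|^2\Big)dt .
\]
Consequently, for $m\le J$ and $t\le t^*$,
\begin{equation}\label{expand}
\begin{gathered}
U_m=\sum_{i<m}q_i\alpha_i-\frac{\tau_m}2+N_{t_m}+R_m,\\
\E|R_m|+\sum_{i<m}\E|S_i-\alpha_i|\le C\tau_m\big(\sqrt{t_m}+d^{-1/2}\big),\\
\E|\langle N\rangle_t-\tau(t)|\le C\tau(t)\big(\sqrt t+d^{-1/2}\big).
\end{gathered}
\end{equation}
For a fixed grid, the law of $Y^1$ under $Q^\kappa$ does not depend on $d$. Taking expectations in \eqref{expand}, dividing by $d$ and letting $d\to\infty$ with the grid fixed, we obtain
\begin{equation}\label{mean}
\Big|\E^\kappa u(t_m,Y^1_{t_m})-\kappa\sum_{i<m}akt_i^{k-1}\Delta_i+\frac a2t_m^k\Big|\le Ct_m^{k+1/2}.
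\end{equation}

\medskip
Step (iii). We show that under $Q^\kappa$ the factor $p_i$ settles at $\kappa$. Call $I\le J$ \emph{regular} if $\max_{l\le i}\Delta_l\le t_i/(8k)$ for all $I\le i<n$. Put $\ell_0=\ell_+$, $\ell_1=(-\ell)_+$, $J_0=n$ and $J_1=J$. We claim that for regular $I$
\begin{equation}\label{tail}
\E^\kappa A^\kappa(I,J)+Q^\kappa\big(A^\kappa(I,J_\kappa)>1\big)\le Ce^{\ell_\kappa-c\tau_I}.
\end{equation}

Let $I\le i\le J$ and $\tilde u_i=(2\kappa-1)u(t_i,Y^1_{t_i})$. Regularity implies
\[
\sum_{l<i}kt_l^{k-1}\Delta_l\ge t_i^k-kt_i^{k-1}\max_{l<i}\Delta_l\ge\tfrac78t_i^k .
\]
So by \eqref{mean} there is a constant $t_*>0$ such that $\E^\kappa\tilde u_i\ge at_i^k/4$ when $t_i\le t_*$. For $t\in[t_*,t^*]$, the numbers $-\E^0u(t,Y_t^1)$ and $\int u(t,\cdot)\,d\nu_t$ are the two relative entropies between $N(0,t)$ and $\nu_t$. They are continuous in $t$, and positive because $h_1(t,\cdot)$ is not constant. By Step (i), $\E^1u(t,Y_t^1)$ converges uniformly to the second of them. Hence $\E^\kappa\tilde u_i\ge ct_i^k$ for all $I\le i\le J$.

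By \eqref{growth}--\eqref{gronwall}, $\E^\kappa[\tilde u_i^2e^{\theta|\tilde u_i|}]\le Ct_i^k$ for all small $\theta>0$. As $e^{-z}\le1-z+z^2e^{|z|}$, we may fix $\theta\in(0,1)$ so that
\begin{equation}\label{laplace}
\E^\kappa e^{-\theta\tilde u_i}\le e^{-ct_i^k},\qquad\E^\kappa\big[v(t_i,Y^1_{t_i})^2e^{-\theta\tilde u_i}\big]\le Ct_i^{k-1}.
\end{equation}
Now $(p_i-\kappa)^2\le\exp(-\theta(2\kappa-1)L_i)$. By independence of the coordinates,
\[
\E^\kappa[(p_i-\kappa)^2S_i]\le Ce^{\ell_\kappa}\alpha_ie^{-c\tau_i}.
\]
Since $\alpha_i\le\tau_{i+1}-\tau_i$ and $\tau_{i+1}\le2^k\tau_i$, the sum over $I\le i<J$ is at most $Ce^{\ell_\kappa}\int_{\tau_I}^\infty\exp(-c2^{-k}z)\,dz$. This bounds the expectation in \eqref{tail}. In view of Markov's inequality, only $A^0(J,n)$ remains to be estimated.

Let $\varphi=d\nu/d\gamma_1$ and $\Phi=\sup\varphi<\infty$, so that $h_1(t,x)=\int\varphi(x+\sqrt{1-t}\,z)\gamma_1(dz)$. Under $Q^0$, the process $H_t=h(t,Y_t)$ is a martingale bounded by $\Phi^d$, and $H_t\log H_t-\frac12\int_0^tH_s|b(s,Y_s)|^2ds$ is a martingale on $[0,1)$. Moreover, $H|b|^2=|\nabla h|^2/h$ is a convex function of the martingale $(\nabla h,h)$, hence a submartingale. Since $p_i^2\le e^\ell H_{t_i}$, for every $m<n$ we get
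\begin{equation}\label{late}
\E^0[A^0(m,n)|\F_{t_m}]\le e^\ell\,\E^0\Big[\int_{t_m}^1H_s|b(s,Y_s)|^2ds\,\Big|\,\F_{t_m}\Big]\le2e^\ell H_{t_m}\log\frac{\Phi^d}{H_{t_m}} .
\end{equation}
Treating the events $H_{t_J}\ge1$ and $H_{t_J}<1$ separately and using \eqref{laplace}, we find
\[
Q^0\big(A^0(J,n)>\tfrac12\big)\le Cd\,e^{\ell_0}\,\E^0H_{t_J}^\theta\le Ce^{\ell_0-cd}.
\]
As $\tau_I\le ad$, this proves \eqref{tail}.

\medskip
Step (iv). We next choose $t^*$. Let $\pi_i$ be the empirical distribution of the coordinates of $Y_{t_i}$, and let $D$ be the L\'evy metric. Fix $0<\eta<D(\nu,\gamma_1)/2$ and put $G_0=\{D(\pi_n,\gamma_1)\le\eta\}$. The Dvoretzky-Kiefer-Wolfowitz inequality gives $Q^0(G_0^c)\le2e^{-2\eta^2d}$.

For $\zeta>0$ let $O$ be the interior of $\{x:\varphi\ge\zeta\text{ on }[x-2\zeta,x+2\zeta]\}$. By (A2), we can fix $\zeta<\eta/2$ so that $\nu(O)>1-\eta/4$. If $\mathrm{dist}(x,O)<\zeta$, then $h_1(t,x)\ge\zeta\gamma_1([-\zeta,\zeta])$, while $|\partial_xh_1|\le\Phi/\sqrt{1-t}$ everywhere. Thus $|v(t,x)|\le C_\zeta/\sqrt{1-t}$ for such $x$, with $C_\zeta$ independent of $t^*$. Since $\nu_t\to\nu$ weakly as $t\to1$, we can take $t^*$ so close to $1$ that, with $\omega=2(1-t^*)$,
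\begin{gather*}
D(\nu_{t^*},\nu)<\eta/2,\qquad\nu_{t^*}(O)>1-\eta/4,\\
2C_\zeta\sqrt\omega<\zeta/2,\qquad\Pb\big(\sup_{s\le\omega}|B^1_s|\ge\zeta/2\big)<\eta/4 .
\end{gather*}
Put $G_1=\{D(\pi_J,\nu)<\eta/2,\ \pi_J(O)>1-\eta/4\}$. By Step (i) and the law of large numbers, $Q^1(G_1)\to1$.

Consider any damping. Suppose $Y^j_{t_J}\in O$ and $\sup_{t_J\le t\le1}|B^j_t-B^j_{t_J}|<\zeta/2$. Since $\sum_{i\ge J}\Delta_i/\sqrt{1-t_i}\le2\sqrt\omega$, induction on $i$ gives $|Y^j_{t_i}-Y^j_{t_J}|<\zeta$ for $J\le i\le n$. With probability tending to one, the condition on $B^j$ fails for fewer than $\eta d/4$ coordinates. Therefore the probability of $G_1\cap\{D(\pi_n,\nu)>\eta\}$ tends to zero.

As $\eta$ is arbitrary, this proves the assertion for $\varepsilon=0$. It also shows that the noise weight is $w$ as soon as, for every such $\eta$,
\begin{equation}\label{goal}
\liminf_{d\to\infty}Q(G_0)\ge w,\qquad\liminf_{d\to\infty}Q(G_1)\ge1-w .
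\end{equation}

\medskip
Step (v). We transfer the estimates from $Q^\kappa$ to $Q$. Let $I$ be regular and $K\ge0$. Let $\tilde Q$ be the law for the damping that equals $p_i$ as long as $i<J_\kappa$ and $A^\kappa(0,i+1)\le K+1$, and equals $\kappa$ afterwards. This is admissible because $A^\kappa(0,i+1)$ is known at time $t_i$. By Girsanov's theorem, $d\tilde Q/dQ^\kappa$ is the stochastic exponential of a martingale with bracket at most $K+1$. Its second moment is thus at most $e^{K+1}$, and for every event $F$,
\[
\tilde Q(F)\le e^{(K+1)/2}Q^\kappa(F)^{1/2}.
\]
The laws $Q$ and $\tilde Q$ give the same mass to $\{A^\kappa(0,I)\le K\}$. Since $G_\kappa\in\F_{t_{J_\kappa}}$, they also give the same mass to $G_\kappa\cap\{A^\kappa(0,J_\kappa)\le K+1\}$. Taking $F=G_\kappa^c\cup\{A^\kappa(I,J_\kappa)>1\}$ and using \eqref{tail}, we arrive at
\begin{equation}\label{transfer}
Q(G_\kappa)\ge Q\big(A^\kappa(0,I)\le K\big)-e^{(K+1)/2}\big(Q^\kappa(G_\kappa^c)+Ce^{\ell_\kappa-c\tau_I}\big)^{1/2}.
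\end{equation}

\medskip
Step (vi). We prove (a) for $\lambda>0$, starting with the chain \eqref{chain}. Put $\bar\alpha_i=\lambda ki^{k-1}$ and $\Omega_m=\{|\xi_{i+1}|\le\sqrt{s_i}/20\text{ for all }i\ge m\}$. Since $s_i\ge\lambda i$, we have $\Pb(\Omega_m)\to1$. Let $m$ be so large that $0.9\le\bar\alpha_i/s_i\le1$ for $i\ge m$. As $\sigma(2)=1-\sigma(-2)>0.88$, induction shows that on $\Omega_m$, for all $i\ge m$,
\begin{equation}\label{dichotomy}
\Lambda_{i+1}-\Lambda_i\ge s_i/5\ \text{ if }\Lambda_m\ge2,\qquad\Lambda_{i+1}-\Lambda_i\le-s_i/5\ \text{ if }\Lambda_m\le-2 .
\end{equation}
Also $\Pb(|\Lambda_m|<2)\le4/\sqrt{2\pi s_{m-1}}\to0$. Put $\bar A^\kappa=\sum_{i\ge0}(\sigma(\Lambda_i)-\kappa)^2\bar\alpha_i$. It follows that almost surely either $\Lambda_i\to-\infty$ and $\bar A^0<\infty$, or $\Lambda_i\to+\infty$ and $\bar A^1<\infty$.

On uniform grids, $\tau_i=\lambda_di^k$, $\alpha_i=\lambda_dki^{k-1}$, and every fixed $I\ge8k$ is regular. By \eqref{expand}, the bracket of the continuous $Q$-martingale $(N_{s/n})_{0\le s\le I}$ converges in probability to $\lambda s^k$. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, it converges in law to the centered Gaussian process with independent increments and variance $\lambda s^k$. Applying \eqref{expand} with $q_i=\sigma(L_i)$ and the continuous mapping theorem, we see that $(L_i)_{i\le I}$ converges in law to $(\Lambda_i)_{i\le I}$, while $S_i\to\bar\alpha_i$ in probability. Hence
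\[
\liminf_{d\to\infty}Q\big(A^\kappa(0,I)\le K\big)\ge\Pb(\bar A^\kappa<K).
\]
In \eqref{transfer} let $d\to\infty$, then $I\to\infty$, then $K\to\infty$. This gives \eqref{goal} with $w=w_k(\lambda,\varepsilon)$.

For \eqref{amplify}, let $m$ be the least integer with $\bar\tau:=\lambda m^k\ge2\ell$, and put $\beta=\bar\tau-\sum_{i<m}\bar\alpha_i$. As $\varepsilon\to0$,
\[
\beta\sim\tfrac k2\lambda m^{k-1}\sim\tfrac k2\lambda^{1/k}(2\ell)^{1-1/k},\qquad\bar\tau-2\ell=O(\beta).
\]
Since $\sigma\le1$, the variable $\Lambda_m$ is bounded above by a normal variable with mean $\ell+\bar\tau/2-\beta$ and variance $\bar\tau$. Thus $\Pb(\Lambda_m\le-2)\ge\Pb(\xi_1\ge y)$ with $y=(\ell+2-\beta+\bar\tau/2)/\sqrt{\bar\tau}$. Here $\log y=o(\beta)$ and
\[
\frac{y^2}2=\ell+2-\beta+\frac{(\ell+2-\beta-\bar\tau/2)^2}{2\bar\tau}=\ell-(1+o(1))\beta .
\]
The event $\Omega_m$ is independent of $\Lambda_m$. So \eqref{dichotomy} gives $w_k(\lambda,\varepsilon)\ge\Pb(\Omega_m)\Pb(\xi_1\ge y)$, and \eqref{amplify} follows.

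\medskip
Step (vii). We prove (b). Divide \eqref{expand} by $\lambda_d$. For each fixed $m$, under $Q$,
\begin{equation}\label{LLN}
\frac{L_m}{\lambda_d}=\frac\ell{\lambda_d}+\sum_{i<m}p_iki^{k-1}-\frac{m^k}2+o(1),\qquad\frac{S_m}{\lambda_d}=km^{k-1}+o(1),
\end{equation}
where $o(1)$ tends to zero in probability.

Suppose $\chi>\chi_k$ and take $\chi'\in(\chi_k,\chi)$. Induction on $m$ in \eqref{LLN} gives $L_m/\lambda_d\ge\chi'-\chi_k+o(1)$ and $p_m\to1$ in probability. Then $(1-p_m)^2S_m\le e^{-2L_m}S_m\to0$ in probability. Now \eqref{transfer} with $\kappa=1$, $I=8k$ and $K=1$ yields $Q(G_1)\to1$.

Suppose $\chi<\chi_k$, and let $m$ attain the maximum that defines $\chi_k$. Since $p_i\le1$, \eqref{LLN} gives $L_m/\lambda_d\le\chi-\chi_k+o(1)$. By induction, for each fixed $i\ge m$ the same bound holds for $L_i$, and $p_i\to0$ in probability. Since $\sum_{i<m}ki^{k-1}<m^k$, we obtain $Q(A^0(0,I)\le m^k\lambda_d)\to1$ for every fixed $I$. With $\kappa=0$ and $K=m^k\lambda_d$, the square of the last term in \eqref{transfer} is at most
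\[
Ce^{m^k\lambda_d}\big(e^{-2\eta^2d}+e^{(\chi_k-cI^k)\lambda_d}\big).
\]
For $I$ large this tends to zero, because $\lambda_d\to\infty$ and $\lambda_d=o(d)$. Hence $Q(G_0)\to1$.

\medskip
Step (viii). Fix $\varepsilon$ and put $t^\circ=d^{-1/k}$. We show that the noise weight is $\varepsilon$ whenever
\begin{equation}\label{fine}
\Delta_i\le\frac{t_i+t^\circ}{16k}\ \text{ for all }i,\qquad\max_{i:\,t_i\le Rt^\circ}\Delta_i=o(t^\circ)\ \text{ for every }R\ge1 .
\end{equation}
For large $d$, uniform grids with $\lambda_d\to0$ satisfy \eqref{fine}. So does the grid that takes steps $t^\circ/\sqrt{\log d}$ until it passes $t^\circ\sqrt{\log d}$, and then steps $\min\{t_i/(16k),1/\log d,1-t_i\}$. That grid has $O(\log d)$ points and its mesh tends to zero. The claim therefore completes (a) and proves the first half of (c).

Let $I=I(R)$ be the first index with $t_I\ge Rt^\circ$. It is regular, and $\tau_I\to aR^k$. By Girsanov's theorem and the martingale property of $b_\varepsilon(t,x_t)$, the entropy of $P_\varepsilon$ relative to $Q$ on $\F_{t_I}$ equals
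\[
\frac12\sum_{i<I}\int_{t_i}^{t_{i+1}}\E_{P_\varepsilon}|b_\varepsilon(t,x_t)-b_\varepsilon(t_i,x_{t_i})|^2dt\le\frac12\max_{i<I}\Delta_i\;\E_{P_\varepsilon}|b_\varepsilon(t_I,x_{t_I})|^2 .
\]
At time $t_I$ we have, by \eqref{taylor},
\[
\E_{P_\varepsilon}|b_\varepsilon|^2=\E_W\frac{(1-\varepsilon)^2|\nabla h|^2}{(1-\varepsilon)h+\varepsilon}\le\E_P|b|^2\le Cd\,t_I^{k-1}=O(1/t^\circ).
\]
So the entropy tends to zero. The same holds for $\varepsilon=0$, that is, for $P$ and $Q^1$. By Pinsker's inequality, the total variation distance on $\F_{t_I}$ between $Q$ and $\varepsilon Q^0+(1-\varepsilon)Q^1$ tends to zero.

Apply \eqref{expand} to the indices below $I(1)$ and \eqref{tail} to the others. This gives $\E^\kappa A^\kappa(0,I)\le C_\varepsilon$ with $C_\varepsilon$ independent of $R$. Therefore $\liminf Q(A^\kappa(0,I)\le K)$ is at least $\varepsilon(1-C_\varepsilon/K)$ for $\kappa=0$, and at least $(1-\varepsilon)(1-C_\varepsilon/K)$ for $\kappa=1$. In \eqref{transfer} let $d\to\infty$, then $R\to\infty$, then $K\to\infty$. We obtain \eqref{goal} with $w=\varepsilon$.

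\medskip
Step (ix). Finally, let $n=o(\log d)$ and fix $\varepsilon$. The interval $[d^{-1/(2k)},d^{-1/(4k)}]$ contains an open subinterval free of grid points whose endpoints have ratio tending to infinity. Let $[t_{m-1},t_m]$ be the step that contains this subinterval. Then $t_{m-1}/t_m\to0$ and $\tau_m\ge a\sqrt d$. Also $t_m\to0$, because the mesh tends to zero. Since $k\ge2$,
\[
\sum_{i<m}\alpha_i\le\tau'(t_{m-1})\,t_m=o(\tau_m).
\]
By \eqref{expand}, $Q(U_m\le-a\sqrt d/4)\to1$. On this event the right-hand side of \eqref{late} tends to zero uniformly. The change of measure of Step (v), started at time $t_m$ with $K=0$, gives
\[
Q\big(A^0(m,n)>1\,\big|\,\F_{t_m}\big)\le e^{1/2}\,Q^0\big(A^0(m,n)>1\,\big|\,\F_{t_m}\big)^{1/2}.
\]
Hence $Q(A^0(m,n)>1)\to0$. Moreover, $\E_QA^0(0,m)\le C\tau_m=o(d)$ by \eqref{expand}. The Cauchy-Schwarz inequality gives $|Y_{t_n}-B_1|^2\le A^0(0,n)$, so $|Y_{t_n}-B_1|^2/d\to0$ in probability. Thus $\pi_n\to\gamma_1$ in probability, which is the second half of (c).
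\end{proof}

Our last result takes $\varepsilon\to0$ first, with $n$ and $d$ fixed. It requires neither centering, nor a product structure, nor a density.

\begin{thm}\label{thm:3}
Let $\mu$ be any compactly supported probability measure on $\R^d$, and let the grid be uniform with $n\ge3$. Then
\[
\lim_{\varepsilon\to0}\frac{\log\delta(\Law(Y_n^\varepsilon),\Law(Y_n^0))}{\log\varepsilon}=\theta_n:=\Big(\sum_{j=1}^{n-1}\frac1{j^2}\Big)^{-1}.
\]
\end{thm}

\begin{rem}
For the exact terminal laws, $\delta(\mu_\varepsilon,\mu)=\varepsilon\,\delta(\gamma_d,\mu)$, so the exponent is $1$. Here $\theta_3=4/5$, $\theta_4=36/49$, and $\theta_n$ decreases to $6/\pi^2$. Refining the grid thus moves the exponent away from its continuous-time value. This is compatible with the bound of \cite{KN}, whose discretization term does not vanish with $\varepsilon$. The effect comes from the last steps of the scheme, whereas Theorems \ref{thm:1} and \ref{thm:2} come from the first ones.
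\end{rem}

\begin{proof}[Proof of Theorem $\ref{thm:3}$]
Constants may now depend on $\mu$, $d$ and $n$. Let $\mu$ be supported in $\{|y|\le R\}$, and write $Y_i=Y_i^0$ and $\bar y_i=\bar y(t_i,Y_i)$.

\medskip
Step (i). By \eqref{drift}, $Y_{i+1}=Y_i+(\bar y_i-Y_i)/(n-i)+Z_{i+1}/\sqrt n$. Hence $Y_n=\bar y_{n-1}+Z_n/\sqrt n$ and, for $1\le r\le n-1$,
\begin{equation}\label{solve}
Y_{n-r}=r\sum_{j=r}^{n-1}\frac{\bar y_{n-j-1}}{j(j+1)}+\frac r{\sqrt n}\sum_{j=r}^{n-1}\frac{Z_{n-j}}j .
\end{equation}
The first term has norm at most $R$. The second is centered Gaussian with covariance $(r/n)V_rI_d$, where $V_r=r\sum_{j=r}^{n-1}j^{-2}$. We have $V_1=1/\theta_n>1$, and $V_r$ is strictly decreasing because $V_r-V_{r+1}=1/r-\sum_{j=r+1}^{n-1}j^{-2}>0$. By \eqref{h} and \eqref{drift},
\begin{equation}\label{htail}
\Big|\log h(t_{n-r},x)+\frac{n|x|^2}{2r}\Big|+|b(t_{n-r},x)|\le C(1+|x|).
\end{equation}
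Therefore $(h^{-\theta}|b|)(t_{n-r},Y_{n-r})$ is integrable whenever $0\le\theta<1/V_r$. For $\varepsilon\le1/2$ and $\theta\in[0,1]$ we have $|b-b_\varepsilon|\le(2\varepsilon/h)^\theta|b|$. Now \eqref{compare}, with $\beta=b_\varepsilon$, $\beta'=b$ and $m=n$ or $m=n-1$, yields
\begin{align}
\delta(\Law(Y^\varepsilon_n),\Law(Y_n))&\le C_\theta\varepsilon^\theta\qquad\text{for }0<\theta<\theta_n,\label{upper}\\
\delta(\Law(Y^\varepsilon_{n-1}),\Law(Y_{n-1}))&\le C_\theta\varepsilon^\theta\qquad\text{for }0<\theta<\min\{1,1/V_2\}.\label{upper2}
\end{align}

\medskip
Step (ii). Choose $\eta>0$ so small that $\theta':=(1+\eta)^2\theta_n<\min\{1,1/V_2\}$, and put $R_\varepsilon=\sqrt{(2/n)\log(1/\varepsilon)}$. By \eqref{solve},
\[
\Pb\big(|Y_{n-1}|>(1+\eta)R_\varepsilon\big)=\varepsilon^{\theta'+o(1)}.
\]
By \eqref{upper2} with some $\theta>\theta'$, the same estimate holds for $Y^\varepsilon_{n-1}$. For small $\varepsilon$ and all $|x|>(1+\eta)R_\varepsilon$, \eqref{htail} gives $|b_\varepsilon(t_{n-1},x)|\le(h|b|)(t_{n-1},x)/\varepsilon\le1$. So if $|Y^\varepsilon_{n-1}|>(1+\eta)R_\varepsilon$ and $Z_n\cdot Y^\varepsilon_{n-1}\ge0$, then $|Y_n^\varepsilon|\ge|Y^\varepsilon_{n-1}|-1>R_\varepsilon$. It follows that
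\[
\Pb(|Y_n^\varepsilon|>R_\varepsilon)\ge\varepsilon^{\theta'+o(1)},\qquad\Pb(|Y_n|>R_\varepsilon)\le\Pb\big(|Z_n|>\sqrt n(R_\varepsilon-R)\big)=\varepsilon^{1+o(1)}.
\]
As $\theta'<1$, the distance between the two laws is at least $\varepsilon^{\theta'+o(1)}$. Letting $\eta\to0$ and recalling \eqref{upper} finishes the proof.
\end{proof}

\end{document}
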